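# Clustering Items From Inconsistent Feedback With a Single Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact recovery of $k$ clusters of $n$ items from repeatable same-cluster queries with unknown noise. Gupta, Staar and de Sainte Marie (2024) gave upper and lower bounds on the number of queries required. We give short, self-contained proofs of both. For the upper bound, we learn one threshold from the pairs containing one item and then run the noise-free algorithm. The analysis needs a single union bound and yields a slightly smaller logarithmic factor. For the lower bound, we move one item at random and apply Jensen's inequality once, recovering the original constant. We also give a direct analysis of the original algorithms. It shows that the original $k$-cluster algorithm meets its stated query bound after a change to its confidence parameter, and that some change is necessary.

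## 1 INTRODUCTION

The subject of this paper is *clustering from pairwise queries*. A set of $n$ items has a hidden partition into $k$ clusters, and a learner may ask an *oracle* whether two items lie together. The oracle says yes with probability $p$ if they do and with probability $q<p$ if they do not. It is *inconsistent*, meaning that every answer is drawn afresh. Without knowing $k$, $p$ or $q$, the learner must find the partition with probability at least $1-\delta$.

For example, suppose that reviewers compare pairs of customer records in search of duplicates. Cautious reviewers may reject most true matches, so majority voting fails however often a question is repeated. The learner has to discover what fraction of positive answers signals a match.

Gupta, Staar and de Sainte Marie (2024), henceforth GSS, proved the following two-sided result for clusters of at least two items. With probability $1-\delta$,

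$$O\left(\frac{nk}{(p-q)^2}\ln\frac{n^2k^2}{\delta(p-q)^2}\right) \tag{1}$$

queries suffice (their Theorems 5.1–5.3). In expectation, at least

$$\frac{n}{2\max\{d(p,q),\,d(q,p)/(k-1)\}}\ln\frac1{2.4\delta} \tag{2}$$

queries are necessary (their Theorem 3.1). Here $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

Their route to (1) runs new sequential tests for every cluster. The analysis uses a supermartingale inequality, tracks running bounds on $p$ and $q$, and solves an implicit inequality for the stopping time. It also divides the error probability among phases and treats the last cluster separately. Their route to (2) uses Wald's lemma and a change-of-measure lemma, and then solves a max–min problem over query allocations in three cases. Our proofs of (1) and (2) replace these steps with one use of Hoeffding's inequality and one use of Jensen's inequality, respectively.

**Contributions and Results:**

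**1)** In Section 3, we obtain (2) by averaging over a random alternative instance, which leaves nothing to optimize. The full proof is in Appendix A.

**2)** In Sections 4 and 5, we obtain (1), under the same assumptions and for all $k\ge2$ at once, from an algorithm with only one stopping decision. The full proof is in Appendix B.

**3)** In Section 5, we also return to the two algorithms of GSS. We reprove their correctness and the two-cluster query bound as stated. Their $k$-cluster algorithm satisfies (1) when called with confidence parameter $\delta^2/4$. When called with $\delta$, it does not satisfy (1) with any absolute constant. This material is in Appendix C and is not needed for the first two contributions.

**Related Work:** Without noise, comparing each item with one representative per cluster takes at most $nk$ queries. Davidson et al. (2014) treat repeated queries with known noise symmetric about $1/2$. Chen et al. (2023) allow unknown error probabilities below $1/2$. Teo et al. (2026) also assume $q<1/2<p$, and study a sup–inf lower bound and algorithms that approach it as $\delta\to0$. In these models $1/2$ is a valid threshold from the outset, whereas here no threshold is given. Mazumdar and Saha (2017) study a different oracle, whose answer to a repeated query never changes.

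Our ingredients are familiar. From GSS we take the comparison of pairs sharing an anchor item, and the alternative instances that differ in one item. Halving an accuracy parameter until a gap appears is standard in best-arm identification (e.g., Karnin et al., 2013). Thuot et al. (2024) cluster bandit arms by first finding the scale of the gap and then classifying. Averaging over alternatives appears in Auer et al. (2002). Our Jensen step is the easy direction of the Donsker–Varadhan variational formula, and it stands in for the change-of-measure inequalities of Kaufmann et al. (2016) and Garivier et al. (2019).

## 2 PROBLEM SETTING

Write $[n]=\{1,\dots,n\}$, and let $\delta\in(0,1)$.

**Definition 2.1** (`QBC`)**.** *An instance $\nu=(n,\rho,k,p,q)$ consists of a partition $\rho$ of $[n]$ into $k\ge2$ non-empty clusters and numbers $0\le q<p\le1$. Each query to a pair $e$ of distinct items returns an independent Bernoulli variable with mean $\mu_e$, where $\mu_e=p$ if $e$ lies inside a cluster and $\mu_e=q$ otherwise. The instance is* proper *if no cluster is a singleton.*

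**Definition 2.2** ($\delta$-PAC algorithm)**.** *An algorithm is $\delta$-PAC on a class of instances if, on each of them, it stops and returns the true partition with probability at least $1-\delta$.*

Algorithms may be randomized. We write $\tau$ for the number of queries and set $\Delta=p-q$. Constants in $O(\cdot)$ are absolute.

We may suppose that each pair has an infinite row of answers drawn in advance, and that its $t$-th query reveals the $t$-th entry (see Lattimore and Szepesvári, 2020). Let $\hat\mu_e(t)$ be the mean of the first $t$ entries of row $e$, revealed or not. Hoeffding's (1963) inequality states that, for $x>0$,

$$\mathrm P(\hat\mu_e(t)>\mu_e+x)\le e^{-2tx^2}\quad\text{and}\quad \mathrm P(\hat\mu_e(t)<\mu_e-x)\le e^{-2tx^2}. \tag{3}$$

## 3 LOWER BOUND

A *neighbor* of a proper instance $\nu$ is obtained by moving one item to another existing cluster. It has the same $n,k,p,q$ and a different partition.

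Suppose that the move is chosen at random. Any given pair is affected with probability at most $2/n$, so every query carries little information about the move, however the learner selects it. Ruling out the move requires information of order $\ln(1/\delta)$.

**Theorem 3.1** (Lower bound)**.** *Let $\nu$ be proper, with $0<q<p<1$. Suppose that an algorithm returns $\rho$ with probability at least $1-\delta$ on $\nu$, and with probability at most $\delta$ on each neighbor of $\nu$. Then*

$$\mathrm E_\nu[\tau]\ge\frac{n}{2\max\{d(p,q),\,d(q,p)/(k-1)\}}\ln\frac1{2.4\delta}.$$

Every algorithm that is $\delta$-PAC on $\nu$ and its neighbors satisfies the hypothesis, so this contains Theorem 3.1 of GSS.

## 4 ALGORITHMS

Section 4.1 presents the algorithm behind our proof of (1). Section 4.2 recalls those of GSS.

### 4.1 `QBClusterT` for $k\ge2$ Clusters

In a proper instance, the pairs $\{1,i\}$ already exhibit both means $p$ and $q$. We sample these pairs until their estimates spread out, and take the midpoint of the spread as a threshold. Since there are only two means, the same threshold and sample size work for *every* pair. What remains is the noise-free problem.

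For $s\ge1$, set

$$\epsilon_s=2^{-s},\qquad t_s=\left\lceil\frac{4^s}{2}\ln\frac{n^2s(s+1)}{\delta}\right\rceil .$$

**Algorithm 1** `QBClusterT`$(n,\delta)$

1. *Find a threshold.* For $s=1,2,\dots$, bring the number of queries to each pair $\{1,i\}$ up to $t_s$. Let $M$ and $m$ be the largest and smallest of the estimates $\hat\mu_{\{1,i\}}(t_s)$. At the first $s$ with $M-m>4\epsilon_s$, fix $t=t_s$ and $\theta=(M+m)/2$, and go to Step 2.
2. *Cluster.* While items remain, let $a$ be the smallest one. For each other remaining item $i$, bring the number of queries to $\{a,i\}$ up to $t$. Output and remove the cluster consisting of $a$ and all such $i$ with $\hat\mu_{\{a,i\}}(t)>\theta$.

### 4.2 `SplitItemsH` and `QBClusterH`

`SplitItemsH`$(\mathcal N,\eta)$ picks an anchor $a\in\mathcal N$. In round $t$, it queries $\{a,i\}$ once for each $i\in\mathcal N\setminus\{a\}$ and forms the interval $[l_i,u_i]$ with center $\hat\mu_{\{a,i\}}(t)$ and radius

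$$r_t=\sqrt{\frac1{2t}\ln\frac{2(t+1)t^2|\mathcal N|^2}{\eta}}.$$

Let $\hat p_l=\max_i l_i$ and $\hat q_u=\min_i u_i$. An undecided item $i$ joins the anchor if $l_i>\hat q_u$, and is set aside if $u_i<\hat p_l$. The call ends when all items are decided.

`QBClusterH`$(n,\delta)$ repeats this on the items set aside until none remain. Phase $j$ uses $\eta=\delta/(j(j+1))$ and takes the first remaining item as anchor. The final values of $\hat p_l$ and $\hat q_u$ from the preceding phase are included in the maximum and the minimum.

In their Appendix D, GSS intersect each interval with its predecessors. Our results hold with or without this convention.

## 5 ANALYSIS

**Correctness and Sample Complexity:** Suppose that all estimates are accurate to within $\epsilon$. They then lie in two bands of width $2\epsilon$, centered at $q$ and $p$. If two estimates are more than $4\epsilon$ apart, their midpoint must lie strictly between the bands. Appendix B turns this observation into the following theorem.

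**Theorem 5.1** (Upper bound)**.** *On every proper instance, with probability at least $1-\delta$, `QBClusterT` returns $\rho$ and*

$$\tau\le nk\left\lceil\frac{72}{\Delta^2}\ln\frac{n^2\log_2^2(24/\Delta)}{\delta}\right\rceil=O\left(\frac{nk}{\Delta^2}\ln\frac{n^2}{\delta\Delta^2}\right).$$

This proves (1). The explicit bound also improves $\ln(1/\Delta)$ to $\ln\ln(1/\Delta)$ for small $\Delta$.

**Remark 5.1** (Cluster sizes)**.** The refined bound in Theorem D.1 of GSS follows too. Let the cluster sizes be $n_1\le\dots\le n_k$, and put $N_j=n_j+\dots+n_k$. At most $N_j$ items remain when the $j$-th anchor is chosen, so $nk$ can be replaced by $\sum_jN_j$. Since $n\le jN_j$, we get $\tau=O\big(\sum_j\frac{N_j}{\Delta^2}\ln\frac{N_j^2j(j+1)}{\delta\Delta^2}\big)$.

**Remark 5.2** (Optimality)**.** Our proof uses properness only to show that Step 1 stops. Thus `QBClusterT` returns a wrong partition with probability at most $\delta$ on every instance, and Theorem 3.1 applies to it. By eq. (4) below, (2) also bounds any query budget within which it succeeds with probability $1-\delta$. For $k=2$, fixed $0<q<p<1$ and $\delta\le1/3$, the two bounds therefore match up to a factor $O(\ln n)$.

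**The Original Algorithms:** GSS state their upper bounds for the algorithms of Section 4.2. These can also be analyzed directly from (3).

**Theorem 5.2** (`SplitItemsH` and `QBClusterH`)**.** *On every proper instance, each of the following holds with probability at least $1-\delta$.*

*(a) If $k=2$, `SplitItemsH`$([n],\delta)$ returns $\rho$ after $O\big(\frac n{\Delta^2}\ln\frac{n^2}{\delta\Delta^2}\big)$ queries.*

*(b) `QBClusterH`$(n,\delta)$ stops and returns $\rho$.*

*(c) `QBClusterH`$(n,\delta^2/4)$ returns $\rho$ within the query bound (1).*

Parts (a) and (b) give Theorems 5.1 and 5.2 of GSS. Part (c) is their Theorem 5.3, except that the input is $\delta^2/4$ rather than $\delta$.

The difference comes from the last phase. That phase sees only pairs of mean $p$, so it relies on an inherited $\hat q_u$, which may be barely below $p$. This can happen with probability greater than $\delta$.

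**Proposition 5.3** (The last phase)**.** *For every $C>0$, there are a proper instance with $n=4$, $k=2$ and a $\delta\in(0,1)$ such that, with probability greater than $\delta$, `QBClusterH`$(n,\delta)$ makes more than $C\frac{nk}{\Delta^2}\ln\frac{n^2k^2}{\delta\Delta^2}$ queries.*

`QBClusterT` has no such exceptional phase, because it fixes its sample size before removing any cluster.

## 6 CONCLUSION

The unknown noise in this model needs to be dealt with only once, after which the noise-free algorithm applies. The lower bound needs only the average information in a single query. These observations give the bounds of GSS without loss. We have not addressed their variants based on KL confidence intervals or on dropping decided items, nor the gap between (1) and (2) for large $k$.

# Supplementary Material

## A ADDITIONAL DETAILS REGARDING THE LOWER BOUND

*Proof of Theorem 3.1.* Assume $\delta<1/2$, since otherwise the bound is negative. Run the algorithm on $\nu$. Independently, choose one of the $n(k-1)$ moves uniformly, and let $\nu'$ be the resulting neighbor, with means $\mu'_e$.

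**One query.** A pair inside a cluster changes its mean exactly when one of its items is moved. This has probability $2/n$. A pair across clusters changes its mean exactly when one of its items is moved to the other's cluster. This has probability $2/(n(k-1))$. Hence, for every fixed pair $e$,

$$\mathrm E[d(\mu_e,\mu'_e)]\le c:=\frac2n\max\left\{d(p,q),\frac{d(q,p)}{k-1}\right\}.$$

**All queries.** Fix an integer $t$. Let $R$ be the likelihood of the first $\min(\tau,t)$ answers under $\nu'$, divided by their likelihood under $\nu$. Then $-\ln R$ is a sum of at most $t$ bounded terms, one per query. Given $\nu'$ and the past, a query to $e$ contributes $d(\mu_e,\mu'_e)$ in expectation. The past is independent of $\nu'$, so

$$\mathrm E[-\ln R]\le c\sum_{s=1}^t\mathrm P_\nu(\tau\ge s)=c\,\mathrm E_\nu[\min(\tau,t)].$$

**The output.** Let $A_t$ be the event that the algorithm returns $\rho$ within $t$ queries. Put $\lambda=(1-\delta)/\delta>1$, and let $W=\lambda$ on $A_t$ and $W=1/\lambda$ otherwise. Multiplying by $R$ turns the probability of each answer sequence under $\nu$ into its probability under $\nu'$. Therefore

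$$\mathrm E[WR\mid\nu']=\mathrm E_{\nu'}[W]\le\delta\lambda+(1-\delta)/\lambda=1.$$

Jensen's inequality gives $\mathrm E[\ln W]\le\mathrm E[-\ln R]$, and so

$$\big(2\mathrm P_\nu(A_t)-1\big)\ln\lambda\le c\,\mathrm E_\nu[\min(\tau,t)]. \tag{4}$$

Letting $t\to\infty$ yields $c\,\mathrm E_\nu[\tau]\ge(1-2\delta)\ln\lambda\ge\ln\frac1{2.4\delta}$. □

The last inequality is the numerical estimate used by Kaufmann et al. (2016). To check it, let $f(\delta)=(1-2\delta)\ln\lambda+\ln\delta$. Then $f''=\frac2{\delta(1-\delta)}+\frac1{(1-\delta)^2}\ge8$, so

$$f\ge f(\tfrac13)-\tfrac1{16}f'(\tfrac13)^2=\tfrac13\ln2-\ln3-\tfrac1{16}\left(\tfrac32-2\ln2\right)^2>-0.87>-\ln2.4 .$$

## B ADDITIONAL DETAILS REGARDING THE ANALYSIS

*Proof of Theorem 5.1.* By (3), the event

$$|\hat\mu_e(t_s)-\mu_e|\le\epsilon_s\quad\text{for all pairs }e\text{ and all }s\ge1$$

fails with probability at most $\binom n2\sum_{s\ge1}\frac{2\delta}{n^2s(s+1)}\le\delta$. Assume that it holds. The rest of the proof is deterministic.

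**Termination.** Both means occur among the pairs $\{1,i\}$, so $M-m\ge\Delta-2\epsilon_s$. Step 1 therefore stops no later than the first $s$ with $6\epsilon_s<\Delta$. In particular, $2^s\le12/\Delta$ when it stops.

**Correctness.** At that moment $M-m>4\epsilon_s$. The pair attaining $M$ thus has a strictly larger mean than the pair attaining $m$, so these means are $p$ and $q$. Estimates with equal means differ by at most $2\epsilon_s$. Consequently, for every pair $e$,

$$\mu_e=p\ \Rightarrow\ \hat\mu_e(t_s)\ge M-2\epsilon_s>\theta,\qquad \mu_e=q\ \Rightarrow\ \hat\mu_e(t_s)\le m+2\epsilon_s<\theta .$$

Each pass of Step 2 therefore removes exactly the cluster of its anchor.

**Counting.** Every queried pair contains one of the $k$ anchors and is queried $t_s$ times in total, so $\tau\le nk\,t_s$. Finally, $2^s\le12/\Delta$ gives $4^s/2\le72/\Delta^2$ and $s(s+1)\le\log_2^2(24/\Delta)$. □

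## C MORE DETAILS ABOUT `SplitItemsH` AND `QBClusterH`

### C.1 Proof of Theorem 5.2

Let $0<h\le1$. Since $2(t+1)t^2\le4t^3$ and $3\ln t\le th^2+\ln(27/h^6)$,

$$r_t<h\quad\text{whenever}\quad t>T(h):=\frac1{h^2}\ln\frac{108|\mathcal N|^2}{\eta h^6}.$$

No pair is used in two phases, because each anchor is removed after its phase. Conditionally on the earlier phases and the anchor, (3) shows that some interval of a call misses its mean with probability at most $|\mathcal N|\sum_t\frac{\eta}{(t+1)t^2|\mathcal N|^2}\le\eta$. The values of $\eta$ sum to at most the input confidence parameter. Assume from now on that no interval misses.

**(a)** We have $\hat q_u\ge q$ and $\hat p_l\le p$. Hence $l_i>\hat q_u$ forces $\mu_{\{a,i\}}=p$, and $u_i<\hat p_l$ forces $\mu_{\{a,i\}}=q$. All decisions are therefore correct.

Each endpoint lies within $2r_t$ of its mean. If both means occur in a call, all items are thus decided once $4r_t<\Delta$, which takes at most $T(\Delta/4)+1$ rounds. Each round makes fewer than $n$ queries, proving (a).

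**(b)** The same argument covers phases $1,\dots,k-1$. In the last round of phase 1 some item is decided, which forces $\hat q_u<\hat p_l\le p$. Let $g=p-\hat q_u>0$ at that time. In phase $k$, all means equal $p$ and $\hat q_u\le p-g$. That phase ends once $2r_t<g$, proving (b).

**(c)** Now some interval misses with probability at most $\delta^2/4$, and phase 1 has $\eta=\delta^2/8$. Assume in addition that $\hat\mu_{\{a,i\}}(t)\le p+r_t/\sqrt2$ for all $i$ and $t$ in phase 1. By (3), this fails with probability at most

$$n\sum_{t\ge1}e^{-tr_t^2}=\frac\delta4\sum_{t\ge1}\frac1{t\sqrt{t+1}}\le\frac{3\delta}4 ,$$

so the total failure probability is at most $\delta$.

In the last round $t$ of phase 1, we get $\hat q_u<\hat p_l\le p-r_t/4$. This also holds for intersected intervals, since $r_t$ is decreasing. Moreover, $\hat q_u\le q+2r_t$. Thus $8g>2r_t$ and $g\ge\Delta-2r_t$, and adding these gives $g>\Delta/9$.

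Every phase therefore lasts at most $T(\Delta/18)+1$ rounds, with $|\mathcal N|\le n$ and $\eta\ge\delta^2/(8k^2)$. Summing over the $k$ phases gives (1). □

### C.2 Proof of Proposition 5.3

Fix $0<x\le1/4$ with $x^2<1/(32C)$. Take clusters $\{1,2\}$ and $\{3,4\}$, with $p=1/2$ and $\Delta=x+2x^2$. Set $r=x+x^2$. Then

$$D:=d(\tfrac12+x,\tfrac12)=\sum_{j\ge1}\frac{(2x)^{2j}}{2j(2j-1)}\le\frac{2x^2}{1-4x^2}<2r^2,$$

because $(1+x)^2(1-4x^2)\ge(1+2x)(1-x)>1$. Choose $b$ with $1/(2r^2)<b<1/D$, and let $\Lambda=\ln(1/\delta)\to\infty$.

Let $B$ be the event that phase 1 ends correctly within $b\Lambda$ rounds and phase 2 lasts more than $\Lambda/(4x^4)$ rounds. The bound in the proposition equals $(8C+o(1))\Lambda/\Delta^2$, which is eventually less than $\Lambda/(4x^4)$. It suffices to prove that $\mathrm P(B)>\delta$ for large $\Lambda$.

**$B$ is typical under another law.** Let $\mathrm Q$ be the law of the answers when row $\{1,2\}$ has mean $p+x$ and the other rows are unchanged. Clip all intervals to $[0,1]$, which alters no decision. Define the *ideal* interval of a pair in round $t$ to be the clipped interval of radius $\sqrt{\Lambda/(2t)}$ about its $\mathrm Q$-mean.

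Almost surely under $\mathrm Q$, the endpoints in the first two phases are within $o(1)$ of the ideal ones, uniformly in $t$. Indeed, for $t\le\Lambda/2$ both intervals are $[0,1]$. For larger $t$, use the strong law of large numbers and $r_t^2=\Lambda/(2t)+O(\ln t/t)$. The ideal intervals are nested, so the same holds for intersected intervals.

In phase 1 the means are $p+x,q,q$, and $p+x-q=2r$. All three items are therefore decided correctly, in rounds $(1+o(1))\Lambda/(2r^2)<b\Lambda$. At the end of the phase, both $\hat p_l$ and $\hat q_u$ equal $q+r+o(1)=p-x^2+o(1)$.

Phase 2 queries only $\{3,4\}$, whose mean is $p$. For $t\le\Lambda/(4x^4)$, its ideal radius is at least $\sqrt2\,x^2$. Its interval then contains both inherited values, so no decision is made. Hence $\mathrm Q(B)\to1$.

**Returning to the true law.** The event $B$ depends on row $\{1,2\}$ only through its first $\lfloor b\Lambda\rfloor$ entries. Restrict both laws to these entries and the other rows. The data-processing inequality $\mathrm{KL}(\mathrm Q\|\mathrm P)\ge d(\mathrm Q(B),\mathrm P(B))$ (see Garivier et al., 2019) gives

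$$b\Lambda D\ge d(\mathrm Q(B),\mathrm P(B))\ge\mathrm Q(B)\ln\frac1{\mathrm P(B)}-\ln2 .$$

Since $bD<1$ and $\mathrm Q(B)\to1$, we have $\ln(1/\mathrm P(B))<\Lambda$ for large $\Lambda$. That is, $\mathrm P(B)>\delta$. □
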